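\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{[Step #1.]}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Universal Rank Law for Semidefinite Programs\\ with Balanced Constraints and a Gaussian Cost}
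\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rank of the solution of a semidefinite program over $n\times n$ matrices of trace one, with a Gaussian (GOE) cost and $M$ deterministic linear constraints satisfied by $I/n$. Suppose that the constraints are balanced, meaning that no direction carries more than a constant multiple of the average load, and that $cn\le M\le n^{2-\gamma}$ for fixed $c,\gamma>0$. Then with high probability the rank is $(0.932\ldots+o(1))M^{3/5}n^{-1/5}$. It depends on the constraints only through their number, and is polynomially smaller than the Barvinok--Pataki bound $\sqrt{2M}$. For the orthogonal-cut problem with a Gaussian cost and any block size up to $n^{1-\gamma}$, we deduce that all second-order stationary points of the factorized problem are globally optimal once the factor is $25$ times as wide as this rank.
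\end{abstract}

\vspace{0.25cm}
\noindent{\bf Keywords:} semidefinite programming, random matrices, Burer--Monteiro factorization, Stiefel manifold, second-order stationary point.

\section{Introduction}\label{sec:intro}

Low-rank factorization of semidefinite programs (SDPs) is a major application of Riemannian optimization; see \cite{BM,BVB,MMMO}. It can succeed only if the factor has at least as many columns as the rank of some solution. This paper determines that rank for the model
\begin{equation}\label{sdp}
\max\ \ip AZ,\quad\mbox{subject to } Z\succeq0,\quad \tr Z=1,\quad \ip{C_j}{Z}=0,\ \ j=1,\dots,M.
\end{equation}
Here $A\sim\GOE(n)$: it is symmetric, and its entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ off it. The $C_j$ are deterministic traceless symmetric matrices, which we may take to be orthonormal. Up to scaling, the feasible sets of this form include those of the max-cut SDP, the orthogonal-cut SDP and the Lov\'asz theta function, as well as sets of real quantum states with maximally mixed marginals.

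The Barvinok--Pataki bound \cite{Bar,Pat} gives a solution of rank at most about $\sqrt{2M}$. Above the same width, and when the factorized constraints define a smooth manifold, second-order stationary points are globally optimal for almost every cost \cite{BVB}. This width is essentially necessary for a statement about almost every cost \cite{WW}. At a smaller width $k$, the Grothendieck-type inequality of \cite{MMMO} bounds the error of second-order stationary points of the max-cut and orthogonal-cut problems by a term proportional to $1/k$. Such guarantees motivated Zhang and Zhang \cite{ZZ} to develop a cubic regularized Riemannian Newton method, which they tested on those two problems with GOE costs. Their analysis says how quickly a second-order stationary point is reached. It leaves open how wide the factor must be for that point to solve the SDP, and how this width depends on the constraints.

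Earlier answers concern particular constraints. When the constraints are themselves Gaussian, the distribution of the rank is given by integral geometry \cite{AB}. For the diagonal constraints of max-cut, a rank of order $n^{2/5}$ was predicted in the physics of vector spin glasses \cite{Has,AM}. Lower bounds on the max-cut rank by Gaussian comparison appear in \cite{BN}. The closest work is the recent preprint \cite{ORS}. It studies the optimal rank for max-cut with random data, and identifies the correction to the value and the loss at ranks of the critical order by a resolvent correction and a uniform converse. We claim no novelty for diagonal constraints.

In this paper, we show that a single law governs all balanced constraint systems. If $\sum_jC_j^2\preceq O(M/n)I$ and $\Omega(n)\le M\le n^{2-\gamma}$, then with high probability every solution of \eqref{sdp} has rank $(1+o(1))r_*$, where
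\begin{equation}\label{rstar}
r_*=\frac52\Big(\frac4{15\pi}\Big)^{2/5}M^{3/5}n^{-1/5}.
\end{equation}
No symmetry, sparsity or randomness of the constraints is assumed. The ratio $r_*/\sqrt{2M}$ is of order $(M/n^2)^{1/10}$. We also find the leading correction to the optimal value, and show that the solution is close in nuclear norm to an explicit function of $A$ and $M$ alone. For the orthogonal-cut problem with blocks of any size $d\le n^{1-\gamma}$, it follows that the width needed for all second-order stationary points to solve the SDP lies between $(1-o(1))r_*$ and $25r_*$. It is thus of order $d^{3/5}n^{2/5}$.

With diagonal constraints one can renormalize or delete a single row of the factor. General constraints allow nothing of the kind, and we work with the dual problem instead. The main obstacle is that the optimal multiplier might have a few eigenvalues close to $1$. A small change in the optimal value could then hide a large change in the kernel of the slack matrix. We exclude this by estimating the value well beyond its leading correction, and by showing that eigenvalues close to $1$ have an amplified effect on it.

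\textbf{Organization.} Section \ref{sec:prelim} sets up the model and the probabilistic estimates, the longer proofs of which are in the appendices. Section \ref{sec:main} proves the rank law. Section \ref{sec:stiefel} treats products of Stiefel manifolds, and Section \ref{sec:conclusion} concludes.

\textbf{Notations.} The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|N|_2=\|N\|_F/\sqrt n$. Eigenvalues $\lambda_i(\cdot)$ are in increasing order. A \emph{frame} is an element of $\St_{n,j}=\{U\in\R^{n\times j}:U^\top U=I\}$, and distances between frames are Frobenius distances. Both $a\lesssim b$ and $a=\tO(b)$ hide a fixed power of $\log n$. We write w.h.p.\ for probability $1-o(1)$, and w.o.p.\ (with overwhelming probability) for probability $1-O(n^{-a})$ for every $a$. Implicit constants, including small constants $c>0$, depend only on the constants in Assumption \ref{ass}, and $n$ is always large.

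\section{Semidefinite Programs with a Gaussian Cost}\label{sec:prelim}

This section describes the candidate solution and the candidate multiplier. It then gives a lower and an upper estimate for the cost of a factor, both uniform over large families.

\subsection{The Model and Its Optimality Conditions}

Let $\cC$ be the span of the $C_j$, let $\cA$ be the orthogonal projection of $\R^{n\times n}$ onto $\cC$, and put $\kappa=M/n$. The matrix $\sum_jC_j^2$ does not depend on the orthonormal basis, and its average eigenvalue is $\kappa$.

\begin{assumption}[Balanced Constraints]\label{ass}
There are constants $K\ge1$ and $\gamma>0$ such that
\[
n/K\le M\le n^{2-\gamma}\qquad\mbox{and}\qquad \textstyle\sum_jC_j^2\preceq K\kappa I.
\]
\end{assumption}

The second condition holds with $K=1$ whenever $\cC$ is invariant under conjugation by an irreducible group of orthogonal matrices. For the constraints $Z_{ij}=0$ on the edges of a graph, it says that the maximum degree is at most $K$ times the average degree. Some such condition is needed: fixing a $j\times j$ principal block of $Z$ to be $I/n$ uses $j(j+1)/2$ constraints and forces rank at least $j$.

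Put $B=\lambda_{\max}(A)I-A$ and $b_i=\lambda_i(B)$. Let $e_*$ be the minimum of $\ip BZ$ over the feasible set of \eqref{sdp}. Since $I/n$ is strictly feasible, there is a multiplier $D_*\in\cC$ such that
\begin{equation}\label{kkt}
S_*:=B-D_*-e_*I\succeq0,\qquad S_*Z_*=0\ \mbox{ for every optimal }Z_*.
\end{equation}
The small parameter of the problem is $\eta=(M/n^2)^{2/5}$. It satisfies $cn^{-2/5}\le\eta\le n^{-2\gamma/5}$, so any positive power of $\eta$ absorbs logarithms. We have
\[
\kappa=n\eta^{5/2},\qquad r_*=\frac{5\kappa}{2\mu_*}=\Theta(n\eta^{3/2}),\qquad\mbox{where }\ \mu_*=(15\pi/4)^{2/5}\eta .
\]
The proofs use the auxiliary parameters
\begin{equation}\label{params}
\omega=\eta^{1/3},\qquad \tau=\eta^{0.3},\qquad \rho=\eta^{1.24},\qquad m=\lceil n\eta^{4/3}\log n\rceil,\qquad p=\lceil 2r_*\rceil .
\end{equation}

Let $\beta:[0,1]\to[0,4]$ be the quantile function of the density $\frac1{2\pi}\sqrt{x(4-x)}$. By eigenvalue rigidity \cite{EYY}, w.h.p.
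\begin{equation}\label{rigid}
|\lambda_{\max}(A)-2|+\max_i|b_i-\beta(i/n)|\le n^{-0.6}.
\end{equation}
We always work on this event. Given the spectrum, the eigenvectors are Haar distributed. Let $U_L\in\St_{n,m}$ consist of the first $m$ eigenvectors of $B$, let $L$ be their span, and let $P=U_LU_L^\top$.

Define $\mu$ by $\tr(\mu I-B)_+=\kappa$, and put
\[
Z_0=\frac{(\mu I-B)_+}{\kappa},\qquad r=\rank Z_0,\qquad e_0=\ip B{Z_0}+\frac\kappa2\|Z_0\|_F^2=\mu-\frac\kappa2\|Z_0\|_F^2 .
\]
The eigenvalue density near $0$ is asymptotic to $\sqrt x/\pi$, and $n^{-0.6}=o(\eta)$. Integration gives
\begin{equation}\label{asym}
\mu\sim\mu_*,\qquad r\sim r_*,\qquad e_0\sim\tfrac57\mu_*,\qquad b_i=(i/r_*)^{2/3}\mu_*+o(\eta)\ \mbox{ for } i=O(r_*).
\end{equation}
We also use the spectral truncation $\hat B=\min(B,3\mu)$. It equals $3\mu I$ on $L^\perp$, and
\begin{equation}\label{bhat}
\hat B+\kappa Z_0=\mu I+(\hat B-\mu I)_+ .
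\end{equation}

\subsection{Random Frames}

We recall four standard facts, in which $n/2\le n'\le n$.

\medskip\noindent\textbf{(F1)} If $U$ is Haar on $\SO(n')$, or on $\St_{n',j}$ with $j<n'$, and $f$ is $1$-Lipschitz, then $\Pr(|f(U)-\E f(U)|>u)\le2e^{-cnu^2}$ \cite[Chapter 5]{Mec}. Hence, given at most $e^t$ sets of measure at least $1/2$, where $t\ge\log^2n$, w.o.p.\ $U$ lies within distance $O(\sqrt{t/n})$ of every one of them.

\medskip\noindent\textbf{(F2)} The traceless symmetric matrices form an irreducible representation of $\SO(n')$, of dimension $d_{n'}=n'(n'+1)/2-1$. So for such matrices $X,N$ and Haar $O$, the variable $\ip{OXO^\top}{N}$ has mean $0$ and variance $\|X\|_F^2\|N\|_F^2/d_{n'}$. For $n'=n$, also $\E\,O^\top\cA(OXO^\top)O=(M/d_n)X$.

\medskip\noindent\textbf{(F3)} Let $X$ be a centered random vector whose one-dimensional marginals are subgaussian with parameter $\sigma$, and let $g$ be standard Gaussian. By Talagrand's comparison inequality \cite[Section 8.6]{Ver}, any seminorm $\phi$ satisfies $\phi(X)\lesssim\sigma\E\phi(g)$ w.o.p. A matrix $G$ of polynomial size with centered jointly Gaussian entries satisfies $\E\|G\|\lesssim\|\E GG^\top\|^{1/2}+\|\E G^\top G\|^{1/2}$ \cite[Theorem 4.1.1]{Tro}. In particular $\E\|\sum_jg_jC_j\|\lesssim\sqrt\kappa$. For Haar $U$ and fixed $N,N'$ we get, w.o.p.,
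\begin{equation}\label{chevet}
\|NUN'\|\lesssim(\|N\|_F\|N'\|+\|N\|\|N'\|_F)/\sqrt n .
\end{equation}

\noindent\textbf{(F4)} Let $[U,U']$ be a Haar frame in $\R^n$ with $j\le n/2$ columns in total, and let the symmetric matrix $N$ be a function of $U$. Conditioning on $U$, and applying (F1) over a net of unit vectors, gives w.o.p.
\[
\|U^\top NU'\|+\big\|U'^\top NU'-\tfrac{\tr N}nI\big\|\lesssim\|N\|\sqrt{j/n}.
\]

A parameter ranging over a set of polynomial diameter in $\R^j$ will be counted as a family of size $\exp(O(j\log n))$. This is legitimate because our expressions have polynomial Lipschitz constants in such parameters, so passing to a fine net changes them by at most $n^{-10}$.

\begin{lemma}[Uniform Quadratic Forms]\label{lem:quad}
Let $U$ be a Haar frame in $\R^n$. Fix at most $e^t$ pairs $(N,X)$ with $\|X\|_F=1$, where $t\ge\log^2n$. Put $H=UX$ and $\zeta=\|X\|\sqrt{t/n}$. W.o.p., all the pairs satisfy
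\[
\ip N{HH^\top}=\frac{\tr N}n+O(|N|_2\zeta+\|N\|\zeta^2),\qquad \|NH\|_F\le|N|_2+O(\|N\|\zeta).
\]
\end{lemma}
\begin{proof}
For the first estimate we may take $N$ symmetric. By (F2) and Markov's inequality, for at least half of the frames $U'$ the matrix $H'=U'X$ satisfies $\|NH'\|_F\le2|N|_2$ and $\ip N{H'H'^\top}=\tr N/n+O(|N|_2\|X\|/\sqrt n)$. By (F1), one such $H'$ has $\|H-H'\|_F=O(\zeta)$. Expanding the quadratic form gives the first estimate. The second follows by applying the first to $N^\top N$.
\end{proof}

We measure multipliers by the Huber-type function $h(E)=\frac1n\sum_i\min\{\lambda_i(E)^2,|\lambda_i(E)|\}$, and put $\cK=\{E\in\cC:h(E)\le\rho\}$.

\begin{lemma}[A Small Net]\label{lem:net}
There is a deterministic set $\cN\subset\cK$ with $\log|\cN|\lesssim M\eta^{0.64}$ such that every $E\in\cK$ can be written as $E=E_1+E_2$, with $E_1\in\cN$, $\|E_2\|\le\tau$ and $|E_2|_2^2=O(\rho)$.
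\end{lemma}
\begin{proof}
Splitting the spectrum gives $E=E_a+E_b=\cA E_a+\cA E_b$, with $\|E_a\|_F^2\le n\rho$ and $\|E_b\|_*\le n\rho$. By (F3), the set of possible $\cA E_b$ has Gaussian width $\tO(n\rho\sqrt\kappa)$. Sudakov's inequality therefore covers $\cK$ by $\exp(\tO(n\rho\kappa))$ Frobenius balls of $\cC$ of radius $2\sqrt{n\rho}$. The dual Sudakov inequality covers each of these by $\exp(\tO(n\rho\kappa/\tau^2))$ spectral balls of radius $\tau/2$; see \cite[Section 3.3]{LT} for both inequalities. Choose one point of $\cK$ in each ball that meets $\cK$. Finally, $\|E_2\|_F^2=\ip{E_2}{E}-\ip{E_2}{E_1}\le2\sqrt{n\rho}\|E_2\|_F+2n\rho\tau$.
\end{proof}

\subsection{The Candidate Multiplier}

The next lemma describes the projection onto $\cC$ of a randomly rotated matrix of low rank. Its proof is in Appendix \ref{app:cert}.

\begin{lemma}\label{lem:cert}
Let $1\le j\le p$, let $U\in\St_{n,j}$ be Haar, and let $T$ be a fixed symmetric $j\times j$ matrix with $\|T\|\le1$. Put $C=\frac n2\cA(UTU^\top)$ and $\lambda=\sqrt{\kappa(j+\kappa)}$. The following hold w.o.p.:
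\begin{itemize}
\item[(i)] $\|C\|\lesssim\lambda$;
\item[(ii)] $\|U^\top CU-\kappa T\|\lesssim\lambda\sqrt{j/n}$;
\item[(iii)] $\|CU\|\le\sqrt{\kappa/2}\,\|T\|_F+\tO\big(\kappa+(j+\kappa)\sqrt{j/n}\big)$;
\item[(iv)] $|\ip CN|\lesssim\|N\|_F\sqrt{t(j+\kappa)}$ for all $N$ in a fixed family of size $e^t$, $t\ge\log^2n$.
\end{itemize}
\end{lemma}

\begin{definition}[Regular Frame]\label{def:reg}
Let $T$ be a symmetric $r\times r$ matrix with $\|T\|\le4/r$, padded with zeros to size $m+p$. A frame $U\in\St_{n,m+p}$ is \emph{$T$-regular} if $D=-\frac n2\cA(UTU^\top)$ satisfies
\[
\|D\|\lesssim\sqrt\eta,\qquad \max\{\|DU\|^2,|D|_2^2\}\le\frac\kappa2\|T\|_F^2+\tO(\eta^{5/4}),\qquad \|U^\top DU+\kappa T\|\lesssim\eta^{7/6},
\]
and the leading $3r\times3r$ block of $U^\top DU+\kappa T$ has norm $\tO(\eta^{5/4})$.
\end{definition}

\begin{corollary}\label{cor:reg}
For each such $T$, a Haar frame is $T$-regular w.o.p.
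\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:cert} to $rT/4$ and the first $r$ columns, using $\kappa/r=\Theta(\eta)$ and $r/n=\Theta(\eta^{3/2})$. The bound on $|D|_2$ follows from (ii) and $|D|_2^2=-\frac12\ip{U^\top DU}T$. Then apply (F4) to $D$ and $D^2$, with $3r$ columns and with $m+p$ columns, noting that $\sqrt{m/n}\lesssim\eta^{2/3}$.
\end{proof}

Let $T_0$ be the diagonal matrix of nonzero eigenvalues of $Z_0$, in the order of the columns of $U_L$. Its norm is $\mu/\kappa\le3/r$. The candidate multiplier is
\[
D_0=-\tfrac n2\cA Z_0 ,
\]
which is the matrix $D$ of Definition \ref{def:reg} for $T=T_0$ and any frame of the form $[U_L,F]$.

\subsection{Splitting and Lifting}

A factor with small cost is close to a typical random frame. The following two statements make this precise, and are proved in Appendix \ref{app:split}.

\begin{lemma}\label{lem:sf}
Let $\tilde A\sim\GOE(n')$ with $n/2\le n'\le n$, and let $\cG\subset\St_{n',p}$ be a fixed set of measure at least $1-1/n$. W.h.p., for every $W\in\R^{n'\times p}$ with orthogonal columns there is $F\in\cG$ such that
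\[
(1-\omega/2)\,\|W-F(W^\top W)^{1/2}\|_F^2\le\ip{(2+\eta)I-\tilde A}{WW^\top}.
\]
\end{lemma}

\begin{proposition}[Splitting]\label{prop:split}
Let $\cG\subset\St_{n,m+p}$ have overwhelming measure and depend on $A$ only through its spectrum. W.h.p., for every $V$ with $n$ rows and at most $p$ columns there are $U=[U_L,F]\in\cG$ and $H=UX$ such that $PH=PV$, $H^\top H=V^\top V$ and
\begin{equation}\label{split}
\ip B{VV^\top}\ge\ip{\hat B}{VV^\top}+(1-\omega)\|V-H\|_F^2 .
\end{equation}
\end{proposition}

Note that $HH^\top$ and $VV^\top$ have the same inner product with $\hat B$, and with any matrix supported on $L$. If $D$ is symmetric and $\|D\|\le\omega/2$, then completing the square in $V-H$ turns \eqref{split} into
\begin{equation}\label{split2}
\ip{B-D}{VV^\top}\ge\ip{\hat B-D-(1+2\omega)D^2}{HH^\top}.
\end{equation}

Conversely, a prescribed displacement $Y$ can be realized at cost about $\|Y\|_F^2$, up to a term $R$ that the multipliers hardly see. The proof, in Appendix \ref{app:lift}, uses a resolvent correction; compare \cite{ORS} for diagonal constraints.

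\begin{proposition}[Lifting]\label{prop:lift}
Consider a family of $\exp(\tO(M))$ tuples $(Y,y,X,N_1,N_2)$, determined by $U_L$ and the spectrum of $A$. Here $Y,X\in\R^{n\times r}$, the $N_i$ are symmetric, and
\[
y\ge\sqrt r\,\|Y\|,\qquad \|PY\|_F\lesssim\omega y,\qquad \|N_i\|\lesssim1,\qquad |N_i|_2^2+|\tr N_i|/n\lesssim\eta .
\]
W.o.p., for every tuple there is $W=Y+R$ with $PW=0$ such that
\begin{align}
\ip{BW}W&\le\|Y\|_F^2+\tO(\omega y^2),& \|BW-Y\|_F&\lesssim\omega y,& \|W\|_F&\lesssim y/\sqrt\omega,\label{lift1}\\
|\ip RX|&\lesssim\omega y\|X\|_F,& \|N_iR\|_F&\lesssim\omega y,& |\ip{N_iR}R|&\lesssim\omega^2y^2.\label{lift2}
\end{align}
\end{proposition}

\section{The Rank Law}\label{sec:main}

\subsection{The Main Theorem and a Dual Certificate}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds and $A\sim\GOE(n)$. W.h.p., uniformly over the constraint systems, every optimal solution $Z_*$ of \eqref{sdp} and every slack matrix $S_*$ in \eqref{kkt} satisfy:
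\begin{itemize}
\item[(a)] $\ip A{Z_*}=2-(\frac57+o(1))\mu_*$;
\item[(b)] $\rank Z_*=(1+o(1))r_*$ and $\|Z_*-Z_0\|_*=o(1)$;
\item[(c)] for each fixed $\alpha\in(1,2]$,
\[
\lambda_{\lceil\alpha r_*\rceil}(S_*)\ge(\varphi(\alpha)-o(1))\mu_*,\qquad\mbox{where }\ \varphi(\alpha)=\frac1\alpha\int_1^\alpha(x^{2/3}-1)\,dx>0.
\]
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. We first show that $D_0$ certifies the value $e_0$ with an error much smaller than $\eta$.

\begin{proposition}\label{prop:dual}
W.h.p., $B-D_0\succeq(e_0-\tO(\eta^{5/4}))I$. In particular $e_*\ge e_0-\tO(\eta^{5/4})$.
\end{proposition}
\begin{proof}
Apply Proposition \ref{prop:split} to a unit vector $v$, with $\cG$ the set of $T_0$-regular frames. It gives a unit vector $Ux$. Let $a$ be the norm of the part of $x$ beyond its first $3r$ coordinates. Since $b_{3r}\ge2\mu$, equation \eqref{bhat} gives $(Ux)^\top(\hat B+\kappa Z_0)Ux\ge\mu+\mu a^2$. By \eqref{split2} and regularity,
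\[
v^\top(B-D_0)v\ge\mu+\mu a^2-\tO(\eta^{7/6})a-\frac\kappa2\|Z_0\|_F^2-\tO(\eta^{5/4}).
\]
The two terms containing $a$ sum to at least $-\tO(\eta^{4/3})$.
\end{proof}

\subsection{The Optimal Multiplier}

We shall count eigenvalues near $1$ at the two scales
\[
(s_1,\theta_1)=(\lceil n\eta^{1.52}\rceil,\ 5\tau),\qquad (s_2,\theta_2)=(\lceil n\eta^{4/3}\rceil,\ \eta^{0.1}).
\]
Note that $s_1=o(r_*)$.

\begin{proposition}\label{prop:mult}
The following holds w.h.p. Let $E=E_1+E_2\in\cK$ be decomposed as in Lemma \ref{lem:net}, let $0\le e\le\mu$, and suppose that $B-D_0-E\succeq eI$. Then:
\begin{itemize}
\item[(a)] $e-e_0+c\,h(E)\le\tO(\eta^{5/4})$;
\item[(b)] if, for $i=1$ or $i=2$, the matrix $E_1$ has at least $s_i$ eigenvalues in $[1-\theta_i,\infty)$, then $e\le e_0-\rho$.
\end{itemize}
\end{proposition}
\begin{proof}
The hypothesis gives $E_1\preceq5I$, but no lower bound, so we first remove the very negative eigenvalues. Let $\Pi$ be the spectral projection of $E_1$ for $(-\infty,-30]$, and put
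\[
E_1'=E_1(I-\Pi),\qquad E'=E_1'+E_2,\qquad D'=D_0+E',\qquad S'=B-D'-eI .
\]
Then $S'$ is positive semidefinite on $\ker\Pi$. Also $\|S'\|\le35$, $\|S'\Pi\|\le5$ and $|E_1'|_2^2=O(\rho)$. Since $\tr E_1=0$, the number $\nu=\tr E_1'/n$ equals $\|E_1\Pi\|_*/n$, and $30\tr\Pi/n\le\nu\le\rho$.

\step1 We collect estimates on the candidate solution. Write $Z_0=V_0V_0^\top$, where $V_0$ consists of the first $r$ columns of $U_L$ multiplied by $T_0^{1/2}$, and put $Y_0=D_0V_0$. We apply Lemma \ref{lem:quad} with $H=V_0$. For matrices determined by $E_1$, Lemma \ref{lem:net} gives $\zeta\lesssim\eta^{0.82}$. For matrices that also involve $E_2$ and $D_0$, we let these two range over a ball of $\cC$ and obtain $\zeta\lesssim\sqrt\eta$. Thus
\begin{equation}\label{est1}
\|D'V_0\|_F\lesssim\sqrt\eta,\qquad \|D'Y_0\|_F+\|\Pi Y_0\|_F\lesssim\eta,\qquad \|\Pi E_2V_0\|_F\lesssim\tau\sqrt\eta,
\end{equation}
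\begin{equation}\label{est2}
\|\Pi V_0\|_F^2\le\nu/30+\tO(\eta^{1.3}),\qquad \|E'V_0\|_F^2=|E'|_2^2+\tO(\eta^{1.3}).
\end{equation}
For the last estimate, write $E'^2=E_1'^2+N$, with $\|N\|=O(\tau)$ and $|N|_2=O(\tau\sqrt\rho)$, and use the two values of $\zeta$ on the two terms. Next, by the definition of $D_0$ and by Lemma \ref{lem:quad},
\[
\ip{D_0+E_2}{Z_0}=-\tfrac2n\ip{D_0+E_2}{D_0},\qquad \ip{E_1'}{Z_0}=\nu+\tO(\eta^{1.44}),
\]
and $\ip{D'V_0}{Y_0}=\frac1n\ip{D'}{D_0}+\tO(\eta^{1.5})$. Lemma \ref{lem:cert}(iv) gives $\frac1n|\ip{E_1'}{D_0}|\lesssim\eta^{1.44}$. Adding up,
\begin{equation}\label{est3}
\ip{D'}{Z_0}+2\ip{D'V_0}{Y_0}=\nu+\tO(\eta^{1.44}).
\end{equation}

\step2 We test $S'$ on a lifted factor. Let $Y_1\in\R^{n\times r}$ be determined by $E_1$, $U_L$ and the spectrum; three choices will be used. Put $y_1=\sqrt r\|Y_1\|$, and assume that $\Pi Y_1=0$ and $\|PY_1\|_F\lesssim\omega y_1$. By regularity, $\sqrt r\|Y_0\|\lesssim\sqrt\eta$ and $\|PY_0\|_F\le\|PD_0P\|\lesssim\eta$. So Proposition \ref{prop:lift} applies to
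\[
Y=Y_0+Y_1,\quad y=y_1+\sqrt r\|Y_0\|+\sqrt\eta,\quad X=D'(V_0+Y),\quad N_1=D',\quad N_2=\Pi .
\]
Here $\|X\|_F\lesssim y$ and $\eta\le\omega y$. Put $V=V_0+W$, so that $\|V\|_F\ge1$. By \eqref{lift1} and \eqref{lift2},
\[
\ip{S'V}V\le\ip B{Z_0}-e+\|Y\|_F^2-\ip{D'(V_0+Y)}{V_0+Y}+\tO(\omega y^2).
\]
Expand this using \eqref{est1}, \eqref{est3} and $\|Y_0\|_F^2\le\frac\kappa2\|Z_0\|_F^2+\tO(\eta^{5/4})$. The result is
\begin{equation}\label{trial}
\ip{S'V}V\le e_0-e-\nu+\Gamma+\tO(\eta^{5/4}+\omega y_1^2),
\end{equation}
where $\Gamma=\ip{(I-D')Y_1}{Y_1}-2\ip{E'V_0}{Y_1}$. Since $\|BV_0\|_F\le\mu$ and $e\|V\|_F\lesssim\omega y$, the same estimates give
\begin{equation}\label{resid}
\|S'V-(I-D')Y_1+E'V_0\|_F\lesssim\omega y .
\end{equation}
As $\|\Pi D'\|\le2\tau$, it follows that $\|\Pi S'V\|_F\lesssim\tau y$. Moreover $\|\Pi V\|_F^2\le\nu/15+\tO(\eta^{1.3}+\omega^2y^2)$.

Put $\Delta_1=\Pi V$ and $\Delta_2=(I-\Pi)S'V/40$. The columns of $V-\Delta_1-\Delta_2$ lie in $\ker\Pi$. Hence
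\begin{align*}
0&\le\ip{S'V}V-2\ip{S'V}{\Delta_1+\Delta_2}+10\|\Delta_1\|_F^2+40\|\Delta_2\|_F^2\\
&\le\ip{S'V}V+11\|\Pi V\|_F^2+2\|\Pi S'V\|_F^2-\tfrac1{40}\|S'V\|_F^2 .
\end{align*}
Combining this with \eqref{trial} and $\tau^2\le\omega$, we obtain
\begin{equation}\label{master}
e-e_0+\frac\nu4+\frac1{40}\|S'V\|_F^2\le\Gamma+\tO(\eta^{5/4}+\omega y_1^2).
\end{equation}

\step3 To prove (a), take $Y_1=0$. By \eqref{resid} and \eqref{est2}, $\|S'V\|_F^2\ge\frac12|E'|_2^2-\tO(\eta^{1.3})$. Write $E=E'+E_1\Pi$ in an eigenbasis of $E$, and apply the scalar inequality $\min\{(a+b)^2,|a+b|\}\le4a^2+2|b|$ to the diagonal entries. This gives $h(E)\le4|E'|_2^2+2\nu$, and (a) follows from \eqref{master}.

\step4 To prove (b), write $(s,\theta)=(s_i,\theta_i)$, and let $\Pi_s$ project onto the top $s$ eigenvectors of $E_1$. By (F1), (F2) and \eqref{chevet}, for every $E_1\in\cN$ there is a frame $U_L'$ with $\|U_L'-U_L\|_F\lesssim\sqrt r\,\eta^{0.82}$ such that $V_0'=U_L'U_L^\top V_0$ satisfies
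\[
a^2:=\|\Pi_sV_0'\|_F^2\ge\frac s{2n},\qquad \|\Pi_sV_0'\|^2\lesssim\frac{s+r}{nr},\qquad \|\Pi_sU_L'\|^2\lesssim\frac mn .
\]
Take $Y_1=\Pi_sV_0'/(4\theta)$. Then $\Pi Y_1=0$. Comparing $P$ with $U_L'U_L'^\top$ gives $\|PY_1\|_F\lesssim(\sqrt{m/n}+\eta^{0.82})y_1$, so Step 2 applies. Since $r/s\lesssim\eta^{-0.02}$ and $\theta\ge\eta^{0.3}$,
\[
\omega y_1^2\lesssim\eta^{1/3-0.32}\,a^2/\theta .
\]
The first term of $\Gamma$ is at most $(\theta+2\tau)\|Y_1\|_F^2\le a^2/(8\theta)$. For the second, we have $2\ip{E_1'V_0'}{Y_1}\ge a^2/(4\theta)$ and $\|V_0-V_0'\|_F\lesssim\eta^{0.82}$. As in \eqref{est1}, also $\|\Pi_sE_2V_0\|_F\lesssim\eta^{0.8}$. Both errors are $o(a)$, because $a\ge\eta^{0.76}/2$. Therefore \eqref{master} gives
\[
e-e_0\le-\frac{a^2}{10\theta}+\tO(\eta^{5/4}).
\]
At both scales $a^2/\theta\ge c\eta^{37/30}$, and $37/30<1.24<5/4$. This proves (b).
\end{proof}

\begin{corollary}\label{cor:mult}
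W.h.p., $e_*=e_0+\tO(\eta^{5/4})$. Moreover every optimal multiplier has the form $D_*=D_0+E_1+E_2$, with $E_1,E_2$ as in Lemma \ref{lem:net}, where $E_1$ has fewer than $s_i$ eigenvalues in $[1-\theta_i,\infty)$ for $i=1,2$.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:dual} and convexity, every $E$ on the segment from $0$ to $D_*-D_0$ satisfies $B-D_0-E\succeq(e_0-\tO(\eta^{5/4}))I$. By Proposition \ref{prop:mult}(a), no such $E$ has $h(E)=\rho$. Since $h$ is continuous, $D_*-D_0\in\cK$. Now apply both parts of Proposition \ref{prop:mult} with $e=\min\{e_*,\mu\}$, recalling that $e_0\sim\frac57\mu$.
\end{proof}

Together with \eqref{rigid} and \eqref{asym}, this proves Theorem \ref{thm:main}(a).

\subsection{Counting the Small Eigenvalues of the Slack Matrix}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Decompose $D_*$ as in Corollary \ref{cor:mult}. Obtain $\bar E$ from $E_1$ by replacing all eigenvalues outside $(-30,1-5\tau)$ by $0$. Put $\bar D=D_0+\bar E+E_2$ and $q=\lceil\alpha r_*\rceil-s_1$. The span of the first $\lceil\alpha r_*\rceil$ eigenvectors of $S_*$ contains a $q$-dimensional subspace orthogonal to the eigenvectors of $E_1$ with eigenvalue at least $1-5\tau$. Let $V$ have this range, with $V^\top V=I/q$, and put $Z=VV^\top$. Then
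\[
\lambda_{\lceil\alpha r_*\rceil}(S_*)\ge\ip{S_*}Z\ge\ip{B-\bar D}Z-e_* .
\]

Define $J=((1-3\tau)I-\bar E)^{-1/2}$. We have $\|J\|^2\le1/\tau$ and $(1-\omega)I-\bar D\succeq J^{-2}$. Apply Proposition \ref{prop:split} and complete the square in $V-H$:
\begin{equation}\label{count}
\ip{B-\bar D}Z\ge\ip{\hat B}Z-\ip{\bar D}{HH^\top}-\|J\bar DH\|_F^2 .
\end{equation}
We take $\cG$ to consist of the $T_0$-regular frames that satisfy Lemma \ref{lem:quad} for all $X$ with $X^\top X=I/q$ and for two deterministic families of matrices. The first consists of $\bar E$ and $J\bar E$ for $E_1\in\cN$. Here $t\lesssim M\eta^{0.64}+mq$, so $\zeta^2\lesssim\eta^{4/3}$. The second consists of $C$ and $JC$ for $C\in\cC$ with $\|C\|\le1$. Here $\zeta^2\lesssim\eta$.

Regularity gives $\ip{D_0}{HH^\top}=-\kappa\ip{Z_0}Z+o(\eta)$. Since $|\tr\bar E|\le n\rho$, Lemma \ref{lem:quad} gives
\[
|\ip{\bar E+E_2}{HH^\top}|\lesssim\rho+\sqrt{\rho\eta}+\eta^{4/3}+\tau\eta=o(\eta).
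\]
For the last term of \eqref{count} we treat the three parts of $\bar D$ separately.
\begin{itemize}
\item Fewer than $s_2$ eigenvalues of $\bar E$ exceed $1-\theta_2$. Therefore
\[
\|J\bar EH\|_F^2\lesssim\frac\rho{\theta_2}+\frac{s_2}{n\tau}+\frac{\eta^{4/3}}\tau\lesssim\eta^{31/30}.
\]
\item At most $4n\rho$ eigenvalues of $\bar E$ exceed $1/2$, and $J^2\le3$ on the others. So $|JE_2|_2^2=O(\rho)$, and $\|JE_2H\|_F^2\lesssim\rho+\tau\eta$.
\item From $(1-3\tau)J^2=I+J^2\bar E$ we get $(1-3\tau)|JD_0|_2^2\le|D_0|_2^2+\|D_0\|^2|\bar E|_2/\tau$. Also $\|JD_0\|^2\lesssim\eta/\tau$. Hence $\|JD_0H\|_F^2\le\frac\kappa2\|Z_0\|_F^2+o(\eta)$.
\end{itemize}
Thus $\|J\bar DH\|_F^2\le\frac\kappa2\|Z_0\|_F^2+o(\eta)=\mu-e_*+o(\eta)$. By \eqref{bhat} and Ky Fan's minimum principle,
\[
\ip{S_*}Z\ge\ip{(\hat B-\mu I)_+}Z-o(\eta)\ge\frac1q\sum_{i\le q}(b_i-\mu)_+-o(\eta).
\]
By \eqref{asym}, the right side equals $\varphi(\alpha)\mu_*-o(\eta)$.
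\end{proof}

Since $S_*Z_*=0$, letting $\alpha$ decrease to $1$ shows that $\rank Z_*\le(1+o(1))r_*$.

\subsection{Locating the Optimal Solution}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By the rank bound just proved, $Z_*=VV^\top$ for some $V\in\R^{n\times p}$ with orthogonal columns of squared norms $z_1\ge\dots\ge z_p$.

\step1 We show that
\begin{equation}\label{kyfan}
\sigma_j:=z_1+\dots+z_j\lesssim\sqrt{j/r}+\eta\qquad\mbox{for all }j\le p.
\end{equation}
For $F=[f_1,\dots,f_p]\in\St_{n,p}$, put $C=\frac n2\cA(\sum_{a\le j}f_af_a^\top)$ and $\lambda=\sqrt{\kappa(j+\kappa)}$. By Lemma \ref{lem:cert}, a Haar frame satisfies w.o.p., for all $j$, the bounds $\|C\|\lesssim\lambda$ and $\kappa/2\le f_a^\top Cf_a\le2\kappa$ for $a\le j$. In particular $|C|_2^2\le\kappa j$. By (F4), it also satisfies
\[
|f_a^\top Cf_a|\lesssim\sqrt{\kappa j\eta},\qquad \|Cf_a\|^2\lesssim\kappa j+\kappa^2\eta\qquad\mbox{for }a>j.
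\]
Lemma \ref{lem:sf}, applied to $A$ itself, gives such a frame for which $H=F(V^\top V)^{1/2}$ has $\|V-H\|_F^2=O(\eta)$. Expanding $0=\ip C{VV^\top}$ around $H$ gives
\[
\kappa\sigma_j\lesssim\sqrt{\kappa j\eta}+\sqrt\eta\,(\lambda^2\sigma_j+\kappa j+\kappa^2\eta)^{1/2}+\lambda\eta .
\]
Hence $\sigma_j\lesssim\sqrt{j/r}+\eta+\sqrt{\eta\sigma_j}$, which implies \eqref{kyfan}.

\step2 By Corollary \ref{cor:reg} and (F1), a Haar frame $U\in\St_{n,m+p}$ has the following property w.o.p. For every $T$ as in Definition \ref{def:reg}, some $T$-regular frame $U'$ satisfies $\|U-U'\|_F^2\lesssim r^2/n$. Apply Proposition \ref{prop:split} to $V$ with this set of frames, obtaining a new $H=UX$. Given $T$, put $H'=U'X$ and $D=-\frac n2\cA(U'TU'^\top)$.

The nonzero eigenvalues of $XX^\top$ are among the $z_j$, and $z_j\lesssim(jr)^{-1/2}+\eta/j$ by \eqref{kyfan}. Let $u_1\ge u_2\ge\cdots$ be the singular values of $U-U'$, which are at most $2$. Then
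\[
\|HH^\top-H'H'^\top\|_*\le2\|(U-U')XX^\top\|_*\le2\sum_ju_jz_j\lesssim\sqrt{r/n}+\eta\lesssim\eta^{3/4}.
\]
Since $\|D\|\lesssim\sqrt\eta$, we may replace $H$ by $H'$ in the terms of \eqref{split2} that contain $D$, with error $o(\eta)$. Identify $r\times r$ matrices with operators on the range of $Z_0$. Using $\ip D{Z_*}=0$, regularity and \eqref{bhat}, we get
\begin{align*}
e_*&\ge\ip{\hat B+\kappa T}{Z_*}-\frac\kappa2\|T\|_F^2-o(\eta)\\
&\ge e_0+\kappa\ip{T-Z_0}{Z_*-Z_0}-\frac\kappa2\|T-Z_0\|_F^2-o(\eta).
\end{align*}

\step3 Let $P_0$ project onto the range of $Z_0$, and put $N=P_0Z_*P_0-Z_0$. For fixed $\delta\in(0,1)$, choose $T=Z_0+(\delta/r)\,\mathrm{sign}(N)$. Since $e_*=e_0+o(\eta)$, Step 2 gives $\|N\|_*\le\delta/2+o(1)$. Thus $\|N\|_*=o(1)$ and $\tr((I-P_0)Z_*)=o(1)$, so
\[
\|Z_*-Z_0\|_*\le\|N\|_*+2\sqrt{\tr((I-P_0)Z_*)}=o(1).
\]
By \eqref{asym}, the smallest $\lfloor\delta r\rfloor$ nonzero eigenvalues of $Z_0$ sum to at least $c\delta^2$. This sum bounds from below the nuclear distance from $Z_0$ to any matrix of rank at most $(1-\delta)r$. Hence $\rank Z_*\ge(1-o(1))r_*$.
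\end{proof}

\section{The Case of Products of Stiefel Manifolds}\label{sec:stiefel}

Let $d$ divide $n$. The orthogonal-cut SDP maximizes $\ip AX$ over the matrices $X\succeq0$ whose diagonal $d\times d$ blocks equal $I_d$; denote its value by $\mathrm{SDP}(A)$. With $X=nZ$ it is problem \eqref{sdp}, where $\cC$ consists of the traceless symmetric block-diagonal matrices. Here $\sum_jC_j^2=\kappa I$ and $\kappa=\frac{d+1}2-\frac1n$, so Assumption \ref{ass} holds when $d\le n^{1-\gamma}$. The factorized problem, used for the experiments in \cite{ZZ}, is
\begin{equation}\label{bm}
\min\ f(V)=-\ip A{VV^\top},\quad\mbox{subject to } V_iV_i^\top=I_d,\quad i=1,\dots,n/d,
\end{equation}
where the $V_i\in\R^{d\times k}$ are the blocks of rows of $V\in\R^{n\times k}$.

Let $\Lambda$ be the symmetrized block-diagonal part of $AVV^\top$, and put $S=\Lambda-A$. The Riemannian gradient is $2SV$, and the Riemannian Hessian has quadratic form $2\ip{S\xi}\xi$ \cite{BVB,MMMO}. Following \cite{ZZ}, we call $V$ a second-order $\epsilon$-stationary point if
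\[
\|2SV\|_F\le\epsilon,\qquad 2\ip{S\xi}\xi\ge-\sqrt\epsilon\,\|\xi\|_F^2\quad\mbox{for every tangent vector }\xi .
\]

The next proposition is deterministic. Its proof averages the Hessian over many directions, as in \cite{MMMO}, and the directions have the form used in \cite{MB}. We average only over the columns of small norm. For a criterion in terms of $S_*$ when the solution has rank one, see \cite{EW}.

\begin{proposition}\label{prop:land}
Let $V$ be a second-order $\epsilon$-stationary point of \eqref{bm}, with $0\le\epsilon\le1$. Let $1\le q\le n$, and suppose that $\ell=k-q+1\ge2$ and $\chi=d\ell/(\ell-1)^2\le1$. Let $w$ be the sum of the $\ell$ smallest eigenvalues of $V^\top V$. Then
\[
\lambda_q(S_*)\,w\le\mathrm{SDP}(A)-\ip A{VV^\top}\le2\chi\|A\|\,w+2n\sqrt\epsilon .
\]
\end{proposition}
\begin{proof}
Let $X_*$ be optimal. The gap equals both $\ip{S_*}{VV^\top}$ and $-\ip S{X_*}$. The lower bound follows from the first expression, by pairing the decreasing eigenvalues of $VV^\top$ with the increasing eigenvalues of $S_*$.

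For the upper bound, rotate $V$ so that its last $\ell$ columns form a matrix $W$ with $\|W\|_F^2=w$. Let $Q$ be block diagonal with blocks $Q_i=W_iW_i^\top/\ell\preceq I/\ell$. For $x\in\R^n$ with blocks $x_i$, and for $u$ uniform among the last $\ell$ coordinate vectors of $\R^k$, put
\[
\xi_i=x_iu^\top-V_iux_i^\top V_i=(I-Q_i)x_iu^\top-R_i,\qquad R_i=V_iux_i^\top V_i-Q_ix_iu^\top .
\]
The matrix $\xi_iV_i^\top$ is skew-symmetric, so $\xi$ is tangent. Direct computation gives $\E R_iu=0$ and $\E R_iR_i^\top=\|x_i\|^2Q_i-Q_ix_ix_i^\top Q_i$. Now sum $\E\xi\xi^\top$ over the columns $x$ of $(I-Q)^{-1}X_*^{1/2}$. The sum is $X_*+\Xi$, where $\Xi\succeq0$ has diagonal blocks
\[
\Xi_{ii}\preceq\tr\big((I-Q_i)^{-2}\big)\,Q_i\preceq\chi W_iW_i^\top .
\]
In particular $\tr\Xi\le\chi w\le n$. The Hessian condition gives
\[
-\ip S{X_*}\le\ip S\Xi+n\sqrt\epsilon\le\chi\ip{|\Lambda|W}W+\chi\|A\|w+n\sqrt\epsilon .
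\]
Finally, $\ip{|\Lambda|W}W\le\sqrt w\,\|\Lambda W\|_F\le\|A\|w+\epsilon\sqrt n$, because $\Lambda W=AW+SW$.
\end{proof}

\begin{theorem}\label{thm:bm}
Fix $\gamma,\delta>0$. Let $A\sim\GOE(n)$, let $d\le n^{1-\gamma}$ divide $n$, and define $r_*$ by \eqref{rstar} with $M=n(d+1)/2-1$. W.h.p., the following hold for all $k\ge d$.
\begin{itemize}
\item If $k\le(1-\delta)r_*$, then no feasible point of \eqref{bm} solves the SDP.
\item If $k\ge25r_*$ and $0\le\epsilon\le1$, then every second-order $\epsilon$-stationary point of \eqref{bm} satisfies $\ip A{VV^\top}\ge\mathrm{SDP}(A)-40n\sqrt\epsilon$. In particular, every exact second-order stationary point solves the SDP.
\end{itemize}
\end{theorem}
\begin{proof}
The first assertion follows from Theorem \ref{thm:main}(b). For the second, apply Proposition \ref{prop:land} with $q=p$. Then $\ell\ge23r_*$, so $2\chi\|A\|\le0.175\,d/r_*$. Since $\varphi(2)>0.15$ and $\kappa\ge d/2$, Theorem \ref{thm:main}(c) gives $\lambda_p(S_*)\ge0.15\mu_*\ge0.1875\,d/r_*$. So the gap is at most $0.95$ times itself plus $2n\sqrt\epsilon$.
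\end{proof}

On a given instance, the cubic regularized Newton method of \cite{ZZ} returns a second-order $\epsilon$-stationary point in $O(\epsilon^{-3/2})$ iterations from any starting point. In the setting of Theorem \ref{thm:bm}, it therefore solves the SDP to any prescribed accuracy with $O(d^{3/5}n^{2/5})$ columns. The guarantee of \cite{BVB} requires on the order of $\sqrt{dn}$ columns.

\section{Conclusion}\label{sec:conclusion}

For a Gaussian cost and balanced constraints with $\Omega(n)\le M\le n^{2-\gamma}$, we have shown that the rank of the solution of \eqref{sdp} is asymptotic to $0.932\ldots M^{3/5}n^{-1/5}$. To leading order, the solution itself and the correction to the value also depend on the constraints only through $M$. On products of Stiefel manifolds, this rank determines up to a constant factor the width at which second-order stationarity implies optimality for the SDP. We have not optimized the constant $25$. Our proof uses the rotational invariance and Gaussianity of the cost, and it does not cover $M=o(n)$ or $M$ proportional to $n^2$.

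\appendix

\section{Proof of Lemma \ref{lem:cert}}\label{app:cert}

We use (F1) in a localized form. Suppose that a polynomially bounded map, with values in a Euclidean space, is $\Lambda_0$-Lipschitz on a set of overwhelming measure. By Kirszbraun's theorem and projection onto a ball, it has a polynomially bounded $\Lambda_0$-Lipschitz extension from that set. The two means differ by $O(n^{-10})$, and (F1) applies to the extension. In particular, for scalar maps indexed by unit vectors $x\in\R^j$, all Lipschitz on the same set, the deviations from the means are w.o.p.\ $\tO(\Lambda_0\sqrt{j/n})$ uniformly in $x$.

\step1 For a standard Gaussian $g\in\R^{n\times j}$, let $G$ be the matrix with columns $\mathrm{vec}(C_ig)$, $i\le M$. Then $\E G^\top G=jI$ and $\E GG^\top=I_j\otimes\sum_iC_i^2$. By (F3), on a set of overwhelming measure we have $\|C'U\|_F\le\ell\|C'\|_F$ for all $C'\in\cC$, where $\ell=\tO(\sqrt{(j+\kappa)/n})$. By duality, $\|\cA(\Delta U^\top)\|_F\le\ell\|\Delta\|_F$ for all $\Delta$. Since
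\[
UTU^\top-U'TU'^\top=(U-U')TU^\top+U'T(U-U')^\top,
\]
the map $U\mapsto C$ is $n\ell$-Lipschitz on this set. It has mean zero, because $\cA I=0$. Its centered extension is thus a subgaussian vector of $\cC$ with parameter $\tO(\sqrt{j+\kappa})$. A union bound gives (iv), and (F3) gives (i).

\step2 Let $u=Ux$ with $\|x\|=1$. The function $\|\cA(uu^\top)\|_F$ is $2\ell$-Lipschitz on the set above, and has second moment $O(\kappa/n)$ by (F2). Since $j^2\le M$, it is w.o.p.\ $\tO(\sqrt{\kappa/n})$ for all $x$. Restrict to the frames for which this and (i) also hold. On these frames $u^\top Cu=\ip{\cA(uu^\top)}C$ has Lipschitz constant
\[
\tO\big(\sqrt{\kappa/n}\cdot n\ell+\lambda\big)=\tO(\lambda).
\]
By (F2) its mean is $\kappa x^\top Tx+O(\kappa j/n)$. This proves (ii).

\step3 On the same frames, $\|Cu\|$ has Lipschitz constant $n\ell^2+\tO(\lambda)=\tO(j+\kappa)$. It remains to bound its mean. We may assume that $T$ is diagonal. Changing the signs of the columns $u_a$ of $U$ does not change $C$, so $\E\,U^\top C^2U$ is diagonal. It therefore suffices to bound $(\E\|Cu_a\|^2)^{1/2}$.

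Write $C=C^{(a)}+\frac n2T_{aa}\cA(u_au_a^\top)$. By (i) with $j=1$, the second term has norm $\tO(\kappa)$ w.o.p. Given the other columns, $C^{(a)}$ is fixed and $u_a$ is uniform on their orthogonal complement. So by (F2),
\[
\E\|C^{(a)}u_a\|^2\le\frac{\E\|C^{(a)}\|_F^2}{n-j}\le(1+O(j/n))\frac\kappa2\|T\|_F^2 .
\]
This proves (iii). \qed

\section{Proofs of Lemma \ref{lem:sf} and Proposition \ref{prop:split}}\label{app:split}

\step1 We prove Lemma \ref{lem:sf}. By homogeneity, let $W$ have columns $\sqrt{z_a}\,q_a$, with $q_a$ orthonormal, $z_a\ge0$ and $\sum_az_a=1$. Let $g\in\R^{n'\times p}$ have independent $N(0,1/n')$ entries. Its polar factor $F$ is Haar. Let $\cG'$ be the set of $g$ for which $F\in\cG$ and $\|g-F\|\le3\sqrt{p/n'}$. By the standard bounds on Gaussian singular values, $\Pr(g\in\cG')\ge1-2/n$. Put
\[
\psi(z,q)=\inf_{g'\in\cG'}\sum_az_a\|q_a-g_a'\|^2\le9 .
\]

We compare the Gaussian processes $\sum_az_aq_a^\top\tilde Aq_a$ and $2\sum_az_a\ip{g_a}{q_a}$. Write $c_a=\ip{q_a}{q_a'}$. The increment of the first between $(z,q)$ and $(z',q')$ has variance
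\[
\frac2{n'}\|WW^\top-W'W'^\top\|_F^2\le\frac2{n'}\sum_a(z_a^2+z_a'^2-2z_az_a'c_a^2)\le\frac4{n'}\sum_a(z_a^2+z_a'^2-2z_az_a'c_a).
\]
The last inequality holds because $(z_a-z_a')^2+2z_az_a'(1-c_a)^2\ge0$, and the right side is the variance of the increment of the second process. The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} allows a common deterministic mean, so
\begin{align*}
\E\sup_{z,q}\big[\ip{\tilde A}{WW^\top}+\psi\big]
&\le\E\sup_{z,q}\Big[\sum_az_a\big(1+\|g_a\|^2-\|q_a-g_a\|^2\big)+\psi\Big]\\
&\le1+\E\max_a\|g_a\|^2+\frac{18}n=2+\tO(n^{-1/2}).
\end{align*}
By Gaussian concentration, the supremum on the left is w.h.p.\ at most $2+n^{-0.45}$. Replacing $g'$ by its polar factor and using Young's inequality gives
\[
(1-\omega/2)\inf_{F\in\cG}\|W-F(W^\top W)^{1/2}\|_F^2\le\psi(z,q)+O\Big(\frac p{n\omega}\Big).
\]
Both $n^{-0.45}$ and $p/(n\omega)=O(\eta^{7/6})$ are $o(\eta)$, which proves the lemma.

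\step2 We compare $B$ on $L^\perp$ with a new GOE matrix. Put $n'=n-m$, and let $\tilde a_1\ge\dots\ge\tilde a_{n'}$ be an independent $\GOE(n')$ spectrum. Let $\tilde A$ be the operator on $L^\perp$ that has eigenvalue $\tilde a_i$ on the $(m+i)$-th eigenvector of $B$. Given $U_L$ and the spectrum of $A$, these eigenvectors are Haar on $L^\perp$, so $\tilde A$ is a GOE matrix on $L^\perp$. We claim that w.h.p.
\begin{equation}\label{compare}
B\succeq(1-\omega/2)\big((2+\eta)I-\tilde A\big)+3\mu I\qquad\mbox{on }L^\perp .
\end{equation}
Put $x=i/n'$ and $a=(1-x)m/n$, so that $(m+i)/n=x+a$. By \eqref{rigid} for both spectra, and since $\mu\le2.7\eta$, it suffices to show
\[
\beta(x+a)-\beta(x)+\tfrac\omega2\beta(x)\ge10\eta .
\]
This is clear if $\beta(x)\ge20\eta/\omega$. Otherwise $x=o(1)$, and the interval $[\beta(x),\beta(x)+10\eta]$ has semicircle mass $O(\eta\sqrt{\eta/\omega})=O(\eta^{4/3})$. This is less than $a$ by the choice of $m$, which proves \eqref{compare}.

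\step3 W.h.p.\ over $U_L$, the set $\{F:[U_L,F]\in\cG\}$ has conditional measure at least $1-1/n$. Pad $V$ with zero columns, and rotate it on the right so that $W=(I-P)V$ has orthogonal columns. Apply Lemma \ref{lem:sf} to $\tilde A$ and $W$, and put $H=PV+F(W^\top W)^{1/2}$. Then $PH=PV$ and $H^\top H=V^\top V$, and \eqref{compare} gives \eqref{split}. After undoing the rotation, the padded columns of $H$ are zero because $H^\top H=V^\top V$, and they can be removed. \qed

\section{Proof of Proposition \ref{prop:lift}}\label{app:lift}

We condition on $U_L$ and the spectrum. The conclusions \eqref{lift2} are stable when $R$ changes by $\tO(\omega y)$ in Frobenius norm. So we may replace $Y$ by $(I-P)Y$ and assume $PY=0$.

\step1 Put $G=g_0(B+\omega^2I)^{-1}(I-P)$, with $g_0$ chosen so that $\tr G=n-m$. Under the limiting eigenvalue density, $(x+\omega^2)^{-1}$ has mean $1-O(\omega)$ and second moment $O(1/\omega)$. By \eqref{rigid} the same holds for the spectrum of $B$. Removing $L$ changes the mean by at most $m/(n\omega^2)=o(\omega)$. Hence
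\[
g_0=1+O(\omega),\quad |G|_2^2=O(1/\omega),\quad |BG-(I-P)|_2=O(\omega),\quad 0\preceq GBG\preceq g_0G .
\]

\step2 Fix one tuple. Let $B'$ and $G'$ be the conjugates of $B$ and $G$ by a Haar rotation of $L^\perp$. We show that, with probability at least $1/2$, the matrix $W'=G'Y=Y+R'$ satisfies \eqref{lift1} with $B'$ in place of $B$, satisfies \eqref{lift2}, and also
\begin{equation}\label{opnorm}
\|W'\|\lesssim\|Y\|/\sqrt\omega .
\end{equation}
The bound \eqref{opnorm} follows from \eqref{chevet}, since $\|G\|\sqrt{r/n}=O(\eta^{1/12})$. The operator $G'-(I-P)$ is traceless. So by (F2), applied on $L^\perp$,
\[
\E\|B'W'-Y\|_F^2=O(\omega^2y^2),\qquad \E\ip{R'}X^2=O\Big(\frac{y^2\|X\|_F^2}{n\omega}\Big),\qquad \E\|NR'\|_F^2=O\Big(\frac{|N|_2^2y^2}\omega\Big)
\]
for any fixed $N$. Likewise $\ip{B'W'}{W'}$ has mean at most $g_0\|Y\|_F^2$ and variance $O(y^4/(n\omega))$. Since $\omega^3=\eta\ge1/n$, Markov's inequality gives all the bounds except the one on $\ip{N_iR'}{R'}$.

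For that bound, let $R''$ be the component of $R'$ in the orthogonal complement of $L+\mathrm{range}(Y)$. Taking $N$ above to be the projection onto $\mathrm{range}(Y)$ gives $\|R'-R''\|_F\lesssim\omega y$. The law of $R''$ is invariant under rotations of that complement, which has codimension at most $m+r$. So (F2) gives, with probability close to $1$,
\[
|\ip{N_iR''}{R''}|\lesssim\Big(\frac{|\tr N_i|}n+\frac mn+\frac1{\sqrt n}\Big)\|R''\|_F^2\lesssim\frac{\eta y^2}\omega=\omega^2y^2 .
\]
The same bound follows for $R'$.

\step3 The eigenvectors of $B$ in $L^\perp$ are Haar distributed. By (F1), w.o.p.\ every tuple has a rotation $O$ that fixes $L$, satisfies $\|O-I\|_F^2\lesssim M/n=\kappa$, and is such that $B'=OBO^\top$ has all the properties in Step 2. Put $W=O^\top W'$. Then $PW=0$, $\ip{BW}W=\ip{B'W'}{W'}$, and
\[
\|BW-Y\|_F\le\|B'W'-Y\|_F+\|O-I\|_F\|Y\|\lesssim\omega y .
\]
Finally, \eqref{opnorm} gives $\|W-W'\|_F\lesssim y\sqrt{\kappa/(r\omega)}\lesssim\omega y$. So \eqref{lift2} passes from $R'$ to $R=W-Y$. \qed

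\end{document}
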